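# Distributed Approximate Counting of Skewed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A single machine can approximate the frequencies in a power-law data set using a constant number of bits per object. We determine how much must be *communicated* to obtain such estimates when the data is divided among $k$ sites that write to a shared board in $r$ synchronous rounds. Suppose that at most $nf^{-\alpha}$ objects have frequency $f$ or more, where the skew $\alpha>0$ is fixed, $k$ is large and $n\ge k^{\alpha+1}$. We show that estimating each frequency to a fixed relative error $\epsilon\le1/2$, with probability $2/3$, takes $\Theta(n\Gamma\log k)$ bits. Here $\Gamma=1$ for $\alpha>1$, $\Gamma$ is the $r$-times iterated logarithm of $k$ for $\alpha=1$, and $\Gamma=k^{1/(\lambda+\dots+\lambda^r)}$ with $\lambda=1/(1-\alpha)$ for $\alpha<1$. The hidden constants do not depend on $r$. Constant communication per object is therefore impossible, and reaching the optimum of $\Theta(\log k)$ takes one round, about $\log^*k$ rounds or about $\log_\lambda\log k$ rounds respectively. We also find the optimal dependence on $\epsilon$ for $\epsilon\ge k^{-1/4}$.

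## 1 Introduction

Data sets that are large enough to call for approximate counting are often spread over many machines. On one machine, the Log-Frequency Sketch of Talbot [2009] exploits a power law to estimate frequencies with bounded relative error in constant space per object. Talbot leaves the distributed setting to future work. We ask how much of this economy any distributed scheme can keep.

The difficulty is that a site cannot tell from its own data which objects are rare. An object that it has seen once may occur nowhere else, in which case the site must report it. The same object may instead occur at every site, in which case almost all reports are wasted. Interaction lets the sites discover common objects first and then stop reporting them. How quickly this can be done depends on the skew.

Our main contribution is a lower bound that fixes the trade-off between rounds and communication up to constant factors, together with a simple scheme that attains it. Suppose that $k$ sites share a board, that the skew $\alpha$ and the relative error are fixed, and that the number of objects is at least $k^{\alpha+1}$. As $k$ grows, the optimal number of bits per object in $r$ rounds is as follows.

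(i) (*Light tails*, $\alpha>1$) It is $\Theta(\log k)$, and interaction does not help.

(ii) (*Zipf's law*, $\alpha=1$) It is $\Theta(\log k\cdot\log^{(r)}k)$, where $\log^{(r)}$ is the $r$-times iterated logarithm.

(iii) (*Heavy tails*, $\alpha<1$) It is $\Theta(\log k\cdot k^{1/(\lambda+\dots+\lambda^r)})$, where $\lambda=1/(1-\alpha)$.

For $\alpha=1/2$, for instance, one, two and three rounds cost on the order of $k^{1/2}\log k$, $k^{1/6}\log k$ and $k^{1/14}\log k$ bits per object. The lower bounds apply to arbitrary randomized protocols.

Section 2 gives the model and the full result, and Section 3 discusses earlier work. Section 4 presents the scheme, Section 5 proves the lower bounds and Section 6 concludes.

## 2 Problem Statement

Site $i\in[k]$ holds $F_i(x)$ observations of each object $x$ in a universe $U$. The frequency of $x$ is $F(x)=\sum_iF_i(x)$ and the support is $S=\{x:F(x)>0\}$. The data is *$(n,\alpha)$-skewed* if

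$$|\{x:F(x)\ge f\}|\le nf^{-\alpha}\qquad\text{for every integer } f\ge1 .$$

In particular $|S|\le n$. The sites know $n$ and $\alpha$, and the division of the data among them is arbitrary. Throughout, $\log$ is base 2 and hidden constants depend only on $\alpha$ unless stated otherwise.

### 2.1 Distributed approximation schemes

In each of $r$ rounds, all sites simultaneously write a message on a board that everyone can read. A message is a function of the site's data, the earlier rounds and public random coins $\omega$. Given $\omega$ and the earlier rounds, a site's possible messages form a prefix-free set. Private coins can be included in $\omega$. The final board and $\omega$ determine an estimate $\hat F(x)$ for every $x\in U$.

Such a protocol is an *$(\epsilon,\delta)$-approximation scheme* if, for all $(n,\alpha)$-skewed data and each $x\in S$,

$$\mathbf{Pr}\big[|\hat F(x)-F(x)|\le\epsilon F(x)\big]\ge1-\delta .$$

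It has *cost* $C$ if it writes at most $Cn$ bits in expectation on all such data. On other data its messages may be arbitrary.

### 2.2 The optimal cost

Let $\log^{(0)}k=k$ and $\log^{(j+1)}k=\max(1,\log\log^{(j)}k)$. For $\alpha<1$ write $\beta=1-\alpha$ and $\lambda=1/\beta$. Define

$$\Gamma(k,r)=\begin{cases}1&\alpha>1,\\ \log^{(r)}k&\alpha=1,\\ k^{1/(\lambda+\lambda^2+\dots+\lambda^r)}&\alpha<1.\end{cases}$$

**Theorem 1.** *Fix $\alpha>0$ and let $k$ be sufficiently large in terms of $\alpha$. Let $|U|\ge n\ge k^{\alpha+1}$, $r\ge1$ and $k^{-1/4}\le\epsilon\le1/2$. The least cost of an $r$-round $(\epsilon,1/3)$-approximation scheme for $(n,\alpha)$-skewed data is*

$$\Theta\Big(\big(\Gamma(k,r)+\Gamma(\epsilon^{-2},1)\big)\log k\Big).$$

The upper bound follows from Theorems 2 and 3, and the lower bound from Theorems 4 and 5. The prices of few rounds and of high accuracy thus add. For fixed $\epsilon$, cost $O(\log k)$ is attainable exactly when $r\ge\log^*k-O(1)$ if $\alpha=1$, and exactly when $r\ge\log_\lambda\log k-O(1)$ if $\alpha<1$.

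## 3 Related Work

The Log-Frequency Sketch [Talbot, 2009] combines the counter of Morris [1978] with the static structure of Talbot and Osborne [2007]. We take the power-law assumption, the error criteria and the per-object accounting from that work.

Distributed frequency estimation has mainly been studied with additive error proportional to a norm of the frequency vector [Huang *et al.*, 2011; Huang *et al.*, 2025]. Such guarantees say little about the rare objects that make up most of a skewed support. Skew has been used to reduce communication when finding the most frequent objects [Hübschle-Schneider *et al.*, 2015] and when counting distinct objects [Diakonikolas *et al.*, 2025]. The distributed Bloom filters of Sanders *et al.* [2013] send compressed lists of hash values at $O(\log k)$ bits per site/object pair, and we use this encoding. Sending every pair costs $O(\Gamma(k,1)\log k)$ per object. Theorem 1 shows that this is optimal in one round, and that two rounds do polynomially better when $\alpha<1$.

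The closest results concern set disjointness on a shared board. Braverman and Oshman [2015] prove a bound of $\Theta(n\log k+k)$, and our factor $\log k$ has the same origin as theirs. For $r$ rounds, Braverman and Oshman [2017] prove a nearly tight bound of $\tilde\Omega(nk^{1/r}/r^4)$, with no promise of skew. Our exponent tends to their $1/r$ as $\alpha\to0$. Losses of logarithmic size would hide the whole trade-off at $\alpha=1$, so we need an argument that loses only a constant over all rounds together. Iterated logarithms also arise, as a function of the set size, in two-party sparse disjointness [Sağlam and Tardos, 2013].

Several of our tools are known. Gauging the number of active parties by sampling at geometrically spaced rates is classical [Greenberg *et al.*, 1987]. Our reduction to one object is a direct sum argument in the manner of Bar-Yossef *et al.* [2004]. Lemmas 1 and 2 together are a form of the distributed data processing inequality of Braverman *et al.* [2016]. The accuracy term of Theorem 1 rests on this, and is akin to the gap-majority bound of Woodruff and Zhang [2012]. Bounding a variation distance by stopping a predictable process is standard in martingale theory [Jacod and Shiryaev, 2003]. The new parts of the lower bound are Lemma 3, the first-round estimate in Lemma 4 and their use in Theorem 5.

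## 4 A Distributed Approximation Scheme

The scheme spends $r-1$ rounds finding out roughly how widely each object is held, and uses the last round to measure it. A *schedule* is a sequence of reals $t_0,\dots,t_r$ with $t_0\ge k$, $t_{j-1}\ge2t_j$ and $t_r=1$.

**Discover, then measure (Algorithm A)**
Given a schedule and $\epsilon\le1/2$, let $K=\lceil400/\epsilon^2\rceil$. For $c\ge0$ let $R_c=\lceil16\cdot4^ckn/\epsilon\rceil$ and draw a universal hash function $h_c:U\to[R_c]$. An *entry* is a pair $(i,x)$ with $F_i(x)>0$. Its *weight* is $F_i(x)$, its *class* is $c=\lfloor\log F_i(x)\rfloor$ and its *cell* is $(c,h_c(x))$. Site $i$ *posts* the entry by writing its cell.

(i) In round $j<r$, each entry whose cell is not yet on the board is posted independently with probability $1/t_j$. If a cell first appears in this round and is posted $X$ times, its *rough size* is $\tilde N=t_jX$.

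(ii) In round $r$, each entry is posted together with its weight, independently with probability $s=\min(1,K/\tilde N)$. For cells that have not appeared, $\tilde N=0$ and $s=1$.

(iii) For each cell, let $\hat G$ be the total weight posted in round $r$ divided by $s$. Return $\hat F(x)=\sum_c\hat G(c,h_c(x))$.

**Theorem 2.** *On $(n,\alpha)$-skewed data,* **Algorithm A** *satisfies $\mathbb E|\hat F(x)-F(x)|\le\epsilon\max(F(x),1)$ for every $x\in U$.*

*Proof.* Fix the hash functions and a cell with $N\ge1$ entries of total weight $G$. Its weights lie within a factor 2 of each other, so their squares sum to at most $2G^2/N$. Given the first $r-1$ rounds, $\hat G$ therefore has mean $G$ and variance at most $2G^2\tilde N/(KN)$.

We claim that $\mathbb E\sqrt{\tilde N}\le7\sqrt N$. For $X\sim\mathrm{Bin}(N,1/t_j)$, Jensen's inequality and $\sqrt X\le X$ give

$$\mathbb E\sqrt{t_jX}\le\min\big(\sqrt N,\;N/\sqrt{t_j}\big).$$

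The rounds with $t_j\ge N$ thus contribute at most $\sqrt N/(1-2^{-1/2})<4\sqrt N$. The first round with $t_j<N$ contributes at most $\sqrt N$. At the start of a later round $j$, the cell is still absent with probability at most $e^{-N/t_{j-1}}\le t_{j-1}/N$. These rounds contribute at most $2\sqrt N$ in total, which proves the claim. Hence

$$\mathbb E|\hat G-G|\le7G\sqrt{2/K}\le\epsilon G/2 .$$

There are at most $kn$ entries. Over the choice of hash functions, the expected weight that other objects place in the cells of $x$ is at most $\sum_ckn2^{c+1}/R_c\le\epsilon/4$. The expected error is therefore at most $(\epsilon/2)(F(x)+\epsilon/4)+\epsilon/4\le\epsilon\max(F(x),1)$. □

By Markov's inequality, running **Algorithm A** with $\epsilon/3$ gives an $(\epsilon,1/3)$-approximation scheme.

**Theorem 3.** *Let $n\ge k\ge2$ and $1/k\le\epsilon\le1/2$. With a suitable schedule of at most $r$ rounds,* **Algorithm A** *has cost $O\big((\Gamma(k,r)+\Gamma(\epsilon^{-2},1))\log k\big)$, whatever the size of $U$.*

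*Proof.* We may assume $r\le\lceil\log k\rceil$, since $\Gamma(k,r)=O(1)$ from there on. Let $N_c(x)\le k$ be the number of entries of $x$ in class $c$, and let $W(t)=1+\int_1^ty^{-\alpha}dy$. At most $n2^{-\alpha c}\min(1,y^{-\alpha})$ objects have $N_c(x)>y$. Integrating over $0<y<t$ gives, for $t\ge1$,

$$\sum_x\min(N_c(x),t)\le n2^{-\alpha c}W(t).\tag{1}$$

Since $\min(\cdot,t)$ is subadditive, (1) also holds with the cells of class $c$ in place of the objects.

We first count the posts of cells that are not yet on the board. In round $j\ge2$, including $j=r$, a cell with $N$ entries receives on average at most

$$(N/t_j)\,e^{-N/t_{j-1}}\le\min(N,t_{j-1})/t_j$$

such posts. In round 1 the expected total for class $c$ is $\sum_x\min(N_c(x),t_0)/t_1$.

Now condition on a cell first appearing in round $j<r$. For $X\sim\mathrm{Bin}(N,p)$,

$$\mathbb E\Big[\frac1X;\,X\ge1\Big]\le\mathbb E\Big[\frac2{X+1};\,X\ge1\Big]=\frac{2\,\mathbf{Pr}[\mathrm{Bin}(N+1,p)\ge2]}{(N+1)p}\le\frac{2\,\mathbf{Pr}[X\ge1]}{Np}.$$

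The conditional mean of $1/\tilde N$ is thus at most $2/N$, so the cell receives on average at most $\min(N,2K)$ posts in round $r$. By (1), the expected number of posts in class $c$ is at most $M_c=n2^{-\alpha c}V$, where

$$V=W(2K)+\sum_{j=1}^r\frac{W(t_{j-1})}{t_j}.\tag{2}$$

In each round a site writes one list for each class in which it has posts, followed by an end marker. A list gives the class, its length $b$ and the gaps between its sorted hash values, all in Elias gamma code. In round $r$ it also gives the weights. This takes $O\big(b(c+1)+b\log(1+R_c/b)\big)$ bits, which is concave and increasing in $b$. By Jensen's inequality over the $kr$ possible lists, class $c$ uses on average

$$O\big(M_c(c+1+\log(1+krR_c/M_c))\big)=O\big(M_c(c+\log k)\big)$$

bits. Summing over $c$ and adding $O(kr)$ bits for the markers gives cost $O(V\log k)$.

We have $W(2K)=O(\Gamma(\epsilon^{-2},1))$. It remains to choose a schedule for which the sum in (2) is $O(\Gamma)$, where $\Gamma=\Gamma(k,r)$.

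- For $\alpha>1$, use one round with $t_0=k$. Then $W(k)=O(1)$.
- For $\alpha=1$, let $\ell_0=\Gamma$ and $\ell_{l+1}=2^{\ell_l}$, and take $t_{r-l}=\ell_l^2$ for $l\ge1$. This is a schedule, and $W(\ell_{l+1}^2)\le3\ell_l$. The sum is at most $3\ell_0+\sum_{l\ge1}3/\ell_l\le3\Gamma+3$.
- For $\alpha<1$, take $t_{r-l}=2^l\,\Gamma^{\lambda+\dots+\lambda^l}$, so that $t_0=2^rk$. As $W(t)\le\lambda t^\beta$, term $j=r-l$ is at most $\lambda2^{\beta-\alpha l}\Gamma$. The sum is $O(\Gamma)$. □

For fixed $\epsilon$, the board can afterwards be reduced to constant space per object. Store the cells of class $c$ with $\lfloor\log_{1+\epsilon}\hat G\rfloor=v$ in a Bloom filter with false positive rate $\epsilon2^{-c}4^{-v}$. Answer a query $x$ by summing $(1+\epsilon)^v$ over the filters that accept its cells. This adds $O(\epsilon)\max(F(x),1)$ to the expected error. A cell takes $O_\epsilon(1+c+\log\hat G)$ bits, for an expected total of $O_\epsilon(n)$ by Jensen's inequality and the tail bound preceding (1).

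## 5 Lower Bounds

We reduce any scheme to a protocol about a single object, in which each site knows only whether it holds that object. The central step concerns a board that cannot yet tell an object of frequency $f$ from an absent one. In the next round the sites must treat all rarer objects much as they treat this one. An object of frequency $f'<f$ then receives only about a fraction $f'/f$ of the attention.

### 5.1 Protocols for a single object

In a *bit protocol*, player $i\in[m]$ holds a bit $z_i$. The history $Y_0$ is a public coin independent of $z$, and $Y_t$ appends the messages of round $t$ to $Y_{t-1}$. Given $Y_{t-1}$ and $z$, these messages are independent and that of player $i$ has law $Q^{z_i}$. The finitely supported laws $Q^0,Q^1$ depend on $i$, $t$ and $Y_{t-1}$.

Let $P_p$ be the law of the protocol when the bits are independently 1 with probability $p$. Let $d_t(p,p')$ be the total variation distance between the laws of $Y_t$ under $P_p$ and $P_{p'}$. Let $I_t(p)$ be the mutual information, in bits, between $z$ and $Y_t$ under $P_p$. Divergences $\mathrm{KL}$ are in nats.

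Write $w_i^0$ and $w_i^1$ for the products of the probabilities that $Q^0$ and $Q^1$ gave to the messages of player $i$ so far. The likelihood of a history is $\prod_iw_i^{z_i}$. Hence under $P_p$, for $0<p<1$, the bits are independent given $Y_t$, with posterior means

$$\pi_{it}=\frac{pw_i^1}{(1-p)w_i^0+pw_i^1}.\tag{3}$$

Given $Y_{t-1}$, the next messages are independent with laws $Q^\pi=(1-\pi)Q^0+\pi Q^1$, where $\pi=\pi_{i,t-1}$. Each $\pi_{it}$ is a $P_p$-martingale. By Bayes' rule its conditional variance given $Y_{t-1}$ is

$$v_{it}=\pi^2(1-\pi)^2\sum_\mu\frac{(Q^1(\mu)-Q^0(\mu))^2}{Q^\pi(\mu)} .$$

Bounding KL by the $\chi^2$ divergence gives, for every $\pi'\in[0,1]$,

$$\mathrm{KL}(Q^{\pi'}\|Q^\pi)\le\Big(\frac{\pi-\pi'}{\pi(1-\pi)}\Big)^2v_{it}.\tag{4}$$

If $\pi\in\{0,1\}$ then $v_{it}=0$ and the posterior is the same for every rate in $(0,1)$. Such terms contribute nothing below. Put

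$$B_t=\sum_{t'\le t}\sum_iv_{it'},\qquad J_t(p)=\mathbb E_pB_t=\sum_i\mathbb E_p(\pi_{it}-p)^2 .$$

Note that $B_t$ is non-decreasing and is determined by $Y_{t-1}$, one round in advance.

**Lemma 1.** *For $0<p\le1/64$ we have $J_t(p)\le4I_t(p)/\log(1/p)$.*

*Proof.* Let $\phi(\pi)$ be the divergence of $\mathrm{Bernoulli}(\pi)$ from $\mathrm{Bernoulli}(p)$. By independence, $I_t(p)\ln2=\sum_i\mathbb E_p\phi(\pi_{it})$. It suffices to show that $\phi(\pi)\ge\frac14(\pi-p)^2\ln(1/p)$, a weak form of an inequality of Ordentlich and Weinberger [2005]. For $\pi\le\sqrt p$ this follows from $\phi(p)=\phi'(p)=0$ and $\phi''\ge1/\sqrt p\ge\ln(1/p)$ on $(0,\sqrt p\,]$. For $\pi>\sqrt p$ we have $\phi(\pi)\ge\pi\ln(\pi/p)-\pi\ge\frac14\pi\ln(1/p)$, and $\pi\ge(\pi-p)^2$. □

We shall compare two laws $P,P'$ of the protocol up to a stopping time $\sigma\le j$. By the chain rule, their divergence on the stopped history $Y_\sigma$ is the $P$-expected sum of the divergences of the individual messages in rounds $t\le\sigma$. Suppose that this is at most $\zeta$. Then their total variation distance on $Y_j$ is at most

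$$\sqrt{\zeta/2}+\min\big(P[\sigma<j],\,P'[\sigma<j]\big).\tag{5}$$

This follows from Pinsker's inequality, since the part of any $Y_j$-event that lies in $\{\sigma=j\}$ is determined by $Y_\sigma$. In the next two proofs $\pi$, $v$ and $B$ refer to the rate $p$, and $\pi'$ is the posterior for the rate $p'$.

**Lemma 2.** *Let $0<p'<p\le1/64$. If $(p/p'-1)^2J_r(p)\le2^{-11}$ then $d_r(p,p')\le1/4$.*

*Proof.* By (3), the odds of $\pi'$ are $\theta$ times those of $\pi$, where $\theta=p'(1-p)/(p(1-p'))<1$. With $\kappa=2(p/p'-1)$, this gives

$$0\le\pi-\pi'\le(1/\theta-1)\pi(1-\pi)\le\kappa\,\pi(1-\pi).$$

Let $\sigma$ be the last $t\le r$ with $B_t\le1/(64\kappa^2)$. It is a stopping time because $B_{t+1}$ is determined by $Y_t$. By (4), the divergence of $P_{p'}$ from $P_p$ on $Y_\sigma$ is at most $1/64$. By Markov's inequality, $P_p[\sigma<r]\le64\kappa^2J_r(p)\le1/8$. Now apply (5). □

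Let $\mathcal E_t(p)$ be the event that some posterior (3) has exceeded $1/2$ by the end of round $t$. We measure how visible the rate $p$ has become by

$$e_t(p)=d_t(0,p)+P_0[\mathcal E_t(p)].$$

For $p\le1/2$ we have $e_0(p)=0$.

**Lemma 3.** *Let $0<p'\le p\le1/64$, $j\ge1$ and $0<\xi\le1/32$. If $(p'/p)J_j(p)\le\xi^3$ then*

$$e_j(p')\le2e_{j-1}(p)+5\xi .$$

*Proof.* Put $\rho=p'/p$ and $T=\xi^2/\rho$. Call a round $t\le j$ *quiet* if $B_t\le T$ and $\mathcal E_{t-1}(p)$ has not occurred. This is determined by $Y_{t-1}$, and the quiet rounds form an initial segment. Their number $\sigma$ is therefore a stopping time. The event $B_j>T$ is determined by $Y_{j-1}$, so

$$P_0[\sigma<j]\le P_p[B_j>T]+d_{j-1}(0,p)+P_0[\mathcal E_{j-1}(p)]\le\xi+e_{j-1}(p).\tag{6}$$

At the start of a quiet round $\pi\le1/2$. By (3), $\pi'\le\pi$ and $\pi'\le\rho\pi/(1-\pi)\le2\rho\pi$. The law $Q^{\pi'}$ is a mixture of $Q^0$ and $Q^\pi$ with weight $\pi'/\pi$ on the latter. Convexity and (4) give

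$$\mathrm{KL}(Q^0\|Q^{\pi'})\le2\rho\,\mathrm{KL}(Q^0\|Q^\pi)\le8\rho\,v_{it}.$$

The divergence of $P_0$ from $P_{p'}$ is thus at most $8\rho T=8\xi^2$, both at $\sigma$ and at any earlier stopping time. By (5),

$$d_j(0,p')\le2\xi+P_0[\sigma<j].\tag{7}$$

It remains to bound $P_0[\mathcal E_j(p')]$. Let $\tau$ be the earlier of $\sigma$ and the first $t$ at which $\mathcal E_t(p')$ occurs. At time $\tau$ put $L_i=1-p'+p'w_i^1/w_i^0$. This is the likelihood ratio against $P_0$ of the experiment in which $z_i$ is $\mathrm{Bernoulli}(p')$ and all other bits are 0. Hence $\mathbb E_0L_i\le1$. The product $\prod_iL_i$ is the likelihood ratio of $P_{p'}$ against $P_0$, so $\sum_i\mathbb E_0[-\ln L_i]\le8\xi^2$. Together these give

$$\mathbb E_0\sum_i(L_i-1-\ln L_i)\le8\xi^2 .$$

Every summand is non-negative. On $\mathcal E_\sigma(p')$ some $\pi'_{i\tau}$ exceeds $1/2$. Then $L_i>2(1-p')\ge63/32$, and that summand exceeds $1/4$. Therefore

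$$P_0[\mathcal E_j(p')]\le32\xi^2+P_0[\sigma<j].\tag{8}$$

Add (7) and (8), and use (6) and $32\xi^2\le\xi$. □

### 5.2 A hard distribution

From now on assume the hypotheses of Theorem 1, and fix an $r$-round $(\epsilon,1/3)$-approximation scheme of cost $C$. We use $n$ objects of $U$ and give data only to $m$ *active* sites. The *levels* are $1,2,4,\dots,f_0$. We need two choices of parameters.

- (*Setting I*) $m=k$, and $f_0$ is the largest power of two not exceeding $\sqrt k$.
- (*Setting II*, for $\alpha<1$) $m=\lceil k^{\alpha+\beta^2}\rceil\le k$, and $f_0$ is the largest power of two not exceeding $k^\beta$.

In both, $m/f_0\ge k^{\min(1/2,\,\alpha^2)}$. For large $k$ we therefore have $4096\le f_0\le m/64$.

Independently for each object $x$, let $\Lambda(x)$ equal the level $f$ with probability $q_f=af^{-\alpha}$, and let it be 0 otherwise. Here $a>0$ is a small constant depending on $\alpha$. Each active site then holds one copy of $x$ independently with probability $\Lambda(x)/m$.

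We use the Chernoff bound $\mathbf{Pr}[X\ge y]\le2^{-y}$, valid for binomial $X$ and $y\ge6\,\mathbb EX$ [Mitzenmacher and Upfal, 2005]. If $a$ is small enough then, for every integer $g\ge1$,

$$\mathbf{Pr}[F(x)\ge g]\le\sum_{f>g/6}q_f+2^{-g}\sum_fq_f\le g^{-\alpha}/12 .$$

Call the data *tame* if, for each $g\in[k]$, at most $ng^{-\alpha}/2$ objects have frequency $g$ or more. Since $nk^{-\alpha}\ge k$, the same Chernoff bound shows that the data is tame except with probability $k2^{-k/2}$. Tame data is $(n,\alpha)$-skewed, and remains so if we change the set of sites holding any one object.

The scheme now defines a bit protocol for the active sites. The public coin consists of $\omega$, a uniformly random object $x$ and the levels of all other objects. Given these levels, player $i$ privately samples which of the other objects it holds. It holds $x$ exactly when $z_i=1$. The players then run the scheme. The messages of inactive sites are functions of the history, and $\hat F(x)$ is a function of $Y_r$.

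The tuples of local data consistent with a history form a product set. Given the history and $z$, the private samples therefore remain independent, and the law of the $i$-th depends on $z$ only through $z_i$. So this is a bit protocol in the sense of Section 5.1. (When a history is impossible for one value of $z_i$, the corresponding $Q^{z_i}$ may be chosen arbitrarily.) We write $J_t[f]$ for $J_t(f/m)$, and likewise for $I_t$, $d_t$ and $e_t$.

**Lemma 4.** *Let $\Delta=A(C+2)/\log k$, where $A$ is a sufficiently large constant depending on $\alpha$. In both settings*

$$\sum_{\text{levels }f}f^{-\alpha}J_r[f]\le\Delta.\tag{9}$$

*In Setting II the active sites can be chosen so that also*

$$J_1[f_0]\le4\Delta f_0k^{-\beta}.\tag{10}$$

*Proof.* Let $Z_x\in\{0,1\}^m$ record who holds $x$, and let $\Pi_t$ be the board after round $t$. Given $\Lambda$ and $\omega$ the $Z_x$ are independent, so

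$$n\sum_fq_fI_t[f]=\sum_xI(Z_x;\Pi_t\mid\Lambda,\omega)\le\mathbf H(\Pi_t\mid\omega).\tag{11}$$

Conditioned on tame data, the board has entropy at most $Cn$ given $\omega$. Otherwise its entropy is at most $kn$, as it is a function of $\omega$ and the $Z_x$. Hence

$$\mathbf H(\Pi_r\mid\omega)\le1+Cn+k^22^{-k/2}n\le(C+2)n .$$

Lemma 1 now gives (9).

In Setting II, each active site holds a random set $\mathcal A$ that contains each object independently with probability

$$\sum_fq_ff/m=O(af_0^\beta/m)\le k^{-\alpha}/6,$$

provided that $a$ is small enough. Thus $|\mathcal A|\le nk^{-\alpha}$ except with probability $2^{-k}$. For each $i\in[k]$, let $b_i$ be the expected length of the first message of site $i$ on input $\mathcal A$, counting zero when $|\mathcal A|>nk^{-\alpha}$.

If all $k$ sites hold *the same* set of at most $nk^{-\alpha}$ objects, the data is $(n,\alpha)$-skewed. A first message does not depend on the data of other sites, so $\sum_{i\in[k]}b_i\le Cn$. Let the $m$ sites with the smallest $b_i$ be the active ones. Given $\omega$, the first message of active site $i$ has entropy at most $b_i+1+2^{-k}n\le b_i+2n/k$. Therefore $\mathbf H(\Pi_1\mid\omega)\le(C+2)nm/k$.

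By (11) and Lemma 1, $J_1[f_0]\le\Delta f_0^\alpha m/k$. Finally $f_0^\alpha\le2f_0k^{-\beta^2}$ and $m/k\le2k^{\beta^2-\beta}$, which gives (10). □

**Lemma 5.** *In either setting, let $f\ge4096$ be a level. Put $\eta=\max(\epsilon,30/\sqrt f)$ and $f'=f(1-\eta)^2/(1+\eta)^2$. Then $d_r[f,f']>1/4$.*

*Proof.* We have $\eta\le1/2$, and so $f'\ge f/9$. Let $g\in\{f,f'\}$ and consider $P_{g/m}$. By Chebyshev's inequality, $|F(x)-g|<\eta g$ except with probability $1/(\eta^2g)\le1/100$, and then $x\in S$. The data is $(n,\alpha)$-skewed except with probability $1/100$, and is independent of $\omega$. With probability at least $2/3-2/100$ we therefore have

$$(1-\eta)^2g<\hat F(x)<(1+\eta)^2g .$$

These intervals are disjoint for $g=f$ and $g=f'$, so $d_r[f,f']\ge1/3-4/100$. □

### 5.3 The price of accuracy and of few rounds

**Theorem 4.** *Under the hypotheses of Theorem 1, every $(\epsilon,1/3)$-approximation scheme has cost $\Omega(\Gamma(\epsilon^{-2},1)\log k)$, whatever its number of rounds.*

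*Proof.* Use Setting I. In Lemma 5 we have $f/f'-1=4\eta/(1-\eta)^2\le16\eta$. By Lemma 2, every level $f\ge4096$ satisfies

$$J_r[f]>2^{-19}\eta^{-2}=\Omega(\min(f,\epsilon^{-2})).$$

The term $f=4096$ of (9) gives $\Delta=\Omega(1)$, which suffices when $\epsilon^{-2}\le2^{24}$. Otherwise we sum over the powers of two between $4096$ and $\epsilon^{-2}$. These are all levels because $\epsilon^{-2}\le\sqrt k$, and we obtain $\Delta=\Omega(\sum f^{1-\alpha})=\Omega(\Gamma(\epsilon^{-2},1))$. For large $k$, the additive 2 in the definition of $\Delta$ is negligible. □

**Theorem 5.** *Under the hypotheses of Theorem 1, every $r$-round $(\epsilon,1/3)$-approximation scheme has cost $\Omega(\Gamma(k,r)\log k)$.*

*Proof.* Theorem 4 covers $\alpha>1$. It also lets us assume $\Delta\ge1$, by enlarging $A$. We must show that $\Delta=\Omega(\Gamma(k,r))$. For $0\le j\le r$ put

$$\xi_j=4^{j-r}/100,\qquad s_j=\xi_j^{-3}=10^6\cdot64^{r-j}.$$

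Say that $g\le f_0$ is *hidden after round $j$* if $e_j[f']\le10\xi_j$ for all real $0<f'\le g$. Every level is hidden after round 0. Since $20\xi_{j-1}+5\xi_j=10\xi_j$, Lemma 3 gives the following rule.

> (∗) If a level $f$ is hidden after round $j-1$, and $g\le f$ satisfies $s_j\,g\,J_j[f]\le f$, then $g$ is hidden after round $j$.

On the other hand, $g_r=4096$ is not hidden after round $r$. If it were, the triangle inequality through $P_0$ would give $d_r[4096,f']\le1/5$ for all $0<f'\le4096$, contrary to Lemma 5. We work backwards from $g_r$.

*Case $\alpha=1$.* Use Setting I. Define $u_j=\Delta s_jg_j$ and $g_{j-1}=g_j2^{\lceil u_j\rceil}$. Suppose that $g_0\le f_0$. There are $\lceil u_j\rceil$ levels in $(g_j,g_{j-1}]$, so by (9) one of them has

$$J_j[f]/f\le J_r[f]/f\le\Delta/u_j=1/(s_jg_j).$$

By (∗) and induction, each $g_j$ is then hidden after round $j$, a contradiction. Hence the power of two $g_0$ exceeds $f_0$, and so it exceeds $\sqrt k$.

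Since $u_j\ge4096$, we have $u_{j-1}\le128u_j2^{u_j}\le2^{2u_j}$. It follows that $k<u_0^2\le2^{4u_1}$ and $4u_{j-1}\le2^{4u_j}$. Taking logarithms $r$ times gives $\log^{(r)}k\le4u_r=O(\Delta)$.

*Case $\alpha<1$.* Use Setting II, with the active sites of Lemma 4. For $j=r,\dots,2$, let $g_{j-1}$ be the least power of two that is at least $(\Delta s_jg_j)^\lambda$. Then $g_{j-1}\ge g_j$.

Suppose that $4\Delta s_1g_1\le k^\beta$. Then $g_1\le f_0$, and (10) and (∗) show that $g_1$ is hidden after round 1. For $j\ge2$ and $f=g_{j-1}$, (9) gives

$$s_jg_jJ_j[f]\le\Delta s_jg_jf^\alpha\le f .$$

Again each $g_j$ is hidden after round $j$, a contradiction. Hence $k^\beta<4\Delta s_1g_1$.

Put $y_0=\log k$ and $y_j=\log g_j$ for $j\ge1$. For every $1\le j\le r$ we now have

$$\beta y_{j-1}-y_j\le\log\Delta+\log s_j+2\le\log\Delta+22+6(r-j).$$

Multiply by $\beta^{r-j}$ and sum over $j$. The left side telescopes and $y_r=12$, so

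$$\beta^r\log k\le(1+\beta+\dots+\beta^{r-1})\log\Delta+12+\sum_{l\ge0}\beta^l(22+6l).$$

The last sum is a constant that does not depend on $r$. Since $\beta^r/(1+\dots+\beta^{r-1})=1/(\lambda+\dots+\lambda^r)$, we conclude that $\log\Delta\ge\log\Gamma(k,r)-O(1)$. □

Lemma 3 loses a constant factor in every round. The factors $s_j$ charge the largest losses to the earliest rounds, which concern the most frequent objects. Under a power law these objects are so few that the total loss stays bounded.

## 6 Conclusions

For $k$ sites sharing a board, at least $k^{\alpha+1}$ objects and $k^{-1/4}\le\epsilon\le1/2$, we have found the communication needed for approximate counting of skewed data to within a factor depending only on the skew. At fixed accuracy the estimates can still be stored in constant space per object, but building them takes $\Omega(\log k)$ bits per object. Zipf's law marks the boundary at which interaction begins to help. **Algorithm A** relies on every site being able to read the board without charge, and we leave open the corresponding trade-off for point-to-point networks. The optimal cost for smaller $\epsilon$ also remains to be determined.

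## References

[Bar-Yossef *et al.*, 2004] Z. Bar-Yossef, T.S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68:702–732, 2004.

[Braverman and Oshman, 2015] M. Braverman and R. Oshman. On information complexity in the broadcast model. In *Proceedings of PODC '15*, 2015.

[Braverman and Oshman, 2017] M. Braverman and R. Oshman. A rounds vs. communication tradeoff for multi-party set disjointness. In *Proceedings of FOCS '17*, 2017.

[Braverman *et al.*, 2016] M. Braverman, A. Garg, T. Ma, H.L. Nguyen, and D.P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proceedings of STOC '16*, 2016.

[Diakonikolas *et al.*, 2025] I. Diakonikolas, D.M. Kane, J.C.H. Lee, T. Pittas, D.P. Woodruff, and S. Zhou. On fine-grained distinct element estimation. arXiv:2506.22608, 2025.

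[Greenberg *et al.*, 1987] A.G. Greenberg, P. Flajolet, and R.E. Ladner. Estimating the multiplicities of conflicts to speed their resolution in multiple access channels. *Journal of the ACM*, 34:289–325, 1987.

[Huang *et al.*, 2011] Z. Huang, K. Yi, Y. Liu, and G. Chen. Optimal sampling algorithms for frequency estimation in distributed data. In *Proceedings of INFOCOM '11*, 2011.

[Huang *et al.*, 2025] Z. Huang, Z. Xiong, X. Zhu, and Z. Wei. Simple and optimal algorithms for heavy hitters and frequency moments in distributed models. arXiv:2505.14250, 2025.

[Hübschle-Schneider *et al.*, 2015] L. Hübschle-Schneider, P. Sanders, and I. Müller. Communication efficient algorithms for top-k selection problems. arXiv:1502.03942, 2015.

[Jacod and Shiryaev, 2003] J. Jacod and A.N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[Mitzenmacher and Upfal, 2005] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

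[Morris, 1978] R. Morris. Counting large numbers of events in small registers. *Comm. of the ACM*, 21:840–842, 1978.

[Ordentlich and Weinberger, 2005] E. Ordentlich and M.J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Transactions on Information Theory*, 51:1836–1840, 2005.

[Sağlam and Tardos, 2013] M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. In *Proceedings of FOCS '13*, 2013.

[Sanders *et al.*, 2013] P. Sanders, S. Schlag, and I. Müller. Communication efficient algorithms for fundamental big data problems. In *Proceedings of the IEEE International Conference on Big Data*, 2013.

[Talbot, 2009] D. Talbot. Succinct approximate counting of skewed data. In *Proceedings of IJCAI '09*, 2009.

[Talbot and Osborne, 2007] D. Talbot and M. Osborne. Randomised language modelling for statistical machine translation. In *Proceedings of the 45th Annual Meeting of the ACL*, 2007.

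[Woodruff and Zhang, 2012] D.P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *Proceedings of STOC '12*, 2012.
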